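# UNIFORM STRONG CONSISTENCY OF LOCATION ESTIMATORS IN EVERY NORM

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the error in estimating a location vector in $\mathbb R^d$ is measured by a general norm, the sample mean may need of the order of $d$ observations to halve the error of a single one. We show that a power of $\log d$ is always enough if the error distribution is specified. For every norm and every such distribution with $\mathrm E\|\xi\|^2\le\sigma^2$, Pitman's estimator has root mean squared error at most $24\sigma(\log_2 2d)^{3/2}/\sqrt n$. In general, a factor $\sqrt{\log d}$ cannot be avoided. For a specified nominal distribution and any $\epsilon<1/2$, we then construct an equivariant estimator with bounded bias that is strongly consistent, uniformly over the whole $\epsilon$-contamination neighborhood. The sample size it requires is polynomial in $\log d$ and in the inverse of the relative accuracy. If the nominal distribution is only known to be symmetric, with a known bound on its scale, $d^{o(1)}$ observations give its center to any fixed accuracy, up to a contamination bias. No claim is made about computing time.

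KEY WORDS: Uniform strong consistency, contamination neighborhoods, general norms, Pitman estimator, high dimension.
MSC: 62F12, 62F35, 62H12, 60B11.

## 1 Introduction

A consistency statement is of use in robust statistics when it provides one sample size that serves for all the distributions under consideration. Following a suggestion of Huber (1981), Berrendero (2003) proved

$$\lim_{n\to\infty}\sup_{F\in\mathcal F}\mathrm P_F\{\sup_{m\ge n}|\hat\theta_m-T(F)|>\delta\}=0,\quad\text{for every }\delta>0,$$

for a large class of real valued estimators, where $\mathcal F$ is a contamination neighborhood and $T(F)$ is the limit of the estimator. He observed that this gives the maximum bias a meaning in finite samples, and he asked for an extension to vector valued estimators.

For vectors, the absolute value has to be replaced by a norm, and the essential question is how the required sample size grows with the dimension $d$. Suppose that the errors lie in the unit ball. To reach a fixed accuracy, the sample mean needs a bounded number of observations in $\ell_2^d$ and about $\log d$ in $\ell_\infty^d$ (see Dümbgen et al., 2010). In $\ell_1^d$, with errors uniform on the signed coordinate vectors, its expected error is at least $1-n/d$. The last example is easily repaired by treating each coordinate separately. A general norm, however, has no coordinates, smoothness or strict convexity to exploit.

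Several lines of earlier work bear on this question. Salibian-Barrera and Zamar (2004) obtained uniform asymptotics for univariate location with unknown scale. Minsker (2015) used geometric medians in Banach spaces to raise the confidence of a given estimator. Lugosi and Mendelson (2019) and Depersin and Lecué (2022) constructed robust mean estimators for every norm; see also Oliveira and Resende (2023) and, for $\ell_p$ norms, Aden-Ali et al. (2026). The general second moment bounds in this literature contain the expected error of the sample mean, so they are uninformative in the example above until $n$ is of order $d$. The advantages of a known or symmetric error distribution have been studied for Euclidean losses by Gupta, Lee and Price (2023), Novikov, Steurer and Tiegel (2023), and Peng, Prasadan and Neykov (2026). We know of no earlier bound of order $o(d)$ on the sample size that holds for all norms and all error distributions on the unit ball, even when the distribution is specified and there are no outliers.

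We prove that, for a specified error distribution, every norm behaves like the Euclidean norm up to a factor of order $(\log d)^{3/2}$ (Section 2). For an unknown symmetric distribution on the unit ball we obtain the sample size $d^{o(1)}$ (Section 3). Both results are then carried over to contamination neighborhoods (Section 4). Section 5 discusses what is left open, and the proofs are collected in an appendix.

## 2 A general result for a specified error distribution

Let $\|\cdot\|$ be any norm on $\mathbb R^d$ and let $B$ be its closed unit ball. We observe $X_i=\theta+\xi_i$, where the errors $\xi_i$ are independent with distribution $F_0$. An estimator is a Borel function of the observations. It is *equivariant* if adding a vector $v$ to all the observations adds $v$ to its value.

The estimator of Pitman (1939) is

$$\hat\theta_n^P\doteq X_1-h_n(X_2-X_1,\dots,X_n-X_1),\tag{1}$$

where $h_n$ is the regression function of $\xi_1$ on $(\xi_2-\xi_1,\dots,\xi_n-\xi_1)$. When $F_0$ has a density, this is the posterior mean under the flat prior. It depends on $F_0$ but not on the norm. We need only one assumption.

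**A1. Second moment:** $\mathrm E\|\xi_1\|^2\le\sigma^2$.

Our main result is the following.

**Theorem 1.** *For every norm on $\mathbb R^d$, every $F_0$ satisfying* **A1**, *every $\theta$ and every $n\ge1$,*

$$\Big(\mathrm E\sup_{m\ge n}\|\hat\theta^P_m-\theta\|^2\Big)^{1/2}\le\frac{24\,\sigma\,(\log_2 2d)^{3/2}}{\sqrt n}.\tag{2}$$

**Remark:** No density, symmetry or tail condition is required, and $n$ may be far smaller than $d$. By Markov's inequality, (2) gives strong consistency with a sample size that depends on $F_0$ and on the norm only through $\sigma$ and $\log d$.

Some power of $\log d$ is necessary.

**Proposition 1.** *Let $F_0$ be uniform on $\{-1,1\}^d$ and let $1\le n\le\log_2d$. For every estimator $\hat\theta_n$ there is a $\theta$ such that $\mathrm P\{\|\hat\theta_n-\theta\|_\infty\ge1\}\ge0.3$.*

Hence the exponent $3/2$ in (2) cannot be replaced by a number smaller than $1/2$, whatever estimator is used.

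To prove Theorem 1 we split the sample into $k$ batches of slightly more than $k$ observations each, and consider the sum $S$ of one error from each batch. We condition on $S-\zeta$, where $\zeta$ is a *single* new error. This changes $S$ by about $\sigma$ in the given norm, however large $k$ is. From the point of view of any one batch, it reveals at most one more observation. For suitable batch sizes, the operation therefore halves, in a Euclidean norm, the part of $S$ that has not yet been controlled. After about $\log d$ repetitions the difference between the two norms no longer matters.

Three ingredients have precedents. Using one noise variable to hide many summands is the idea behind the entropy inequality of Kaimanovich and Vershik (1983). Choosing a sample size at which one more observation is uninformative is the pinning argument of Montanari (2008). Iterating $\log d$ times an operator that is a contraction in a given norm and a strict contraction in a Euclidean one is a device used by Naor (2017).

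## 3 The error distribution as a nuisance parameter

The estimator (1) cannot be used when $F_0$ is unknown. In that case we identify $\theta$ in the usual way.

**A2. Symmetry:** $\xi_1$ and $-\xi_1$ have the same distribution.

A sample of size much smaller than $d$ says very little about $F_0$, but it is still enough to locate the center. For $0<\delta\le1/4$ define

$$\Psi(d,\delta)\doteq\exp\sqrt{\ell\log(\ell/\delta)},\qquad\text{where }\ell\doteq\log(2d/\delta).$$

For fixed $\delta$, every power of $\Psi$ is $d^{o(1)}$. For fixed $d$, $\Psi$ is bounded by a polynomial in $1/\delta$.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. For every norm on $\mathbb R^d$ and every $0<\delta\le1/4$, there is an equivariant estimator $g$, based on $m\le\Psi(d,\delta)^{C_0}$ observations, such that*

$$\mathrm E\|g(X_1,\dots,X_m)-\theta\|\le\delta$$

*for every $\theta$ and every $F_0$ that satisfies* **A2** *and $F_0(B)=1$.*

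## 4 Contamination neighborhoods

Given a nominal distribution $F_0$, let

$$\mathcal F_\epsilon(\theta)\doteq\{(1-\epsilon)F_0(\cdot-\theta)+\epsilon H:\ H\text{ any distribution on }\mathbb R^d\},\qquad\mathcal F_\epsilon\doteq\bigcup_\theta\mathcal F_\epsilon(\theta).$$

No moments are assumed in this section. The unit of measurement is fixed by the next condition.

**A3. Scale:** $F_0(B)\ge p$, where $0<p\le1$ and $0\le\epsilon<(1-\epsilon)p$.

Any $F_0$ and any $\epsilon<1/2$ satisfy **A3** after the norm is multiplied by a suitable constant. From now on, $C$ denotes constants that depend only on $\epsilon$ and $p$ and may change from line to line.

Let $\nu$ be $F_0$ conditioned on $B$. For $c\ge4$ put

$$p'\doteq p(1-c^{-2}),\qquad b\doteq\frac{c\,\epsilon}{(1-\epsilon)p'}.\tag{3}$$

By **A3** we can fix $c=c(\epsilon,p)$ so that $b<c-1$. When $\epsilon\le p/4$ we take $c=4$, which gives $b\le6\epsilon/p$.

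The following lemma converts an estimator that works for clean data into a robust one.

**Lemma 1.** *Assume* **A3**. *Let $\|\cdot\|'$ be a norm such that $F_0\{x:|y(x)|\le1\}\ge p'$ for every linear functional $y$ with $|y(\cdot)|\le\|\cdot\|'$. Let $0<\tau\le\min\{1,c-1-b\}$ and $0<\eta\le1/2$. Suppose that $g$ is an equivariant estimator such that $\|g\|'\le\tau$ with probability at least $1/2$ on a sample of size $m$ from $\nu$. Then there is an equivariant estimator $W$, based on at most $Cm\tau^{-2}\log(m/(\tau\eta))$ observations, such that*

$$\mathrm P_F\{\|W-\theta\|'>4b+10\tau\}\le\eta,\quad\text{for all }\theta\text{ and all }F\in\mathcal F_\epsilon(\theta).$$

*Under* **A2**, *$W$ depends on $F_0$ only through $g$ and $\|\cdot\|'$.*

The proof forms a list of candidates from subsamples, as in the compression schemes of Ashtiani et al. (2020). It chooses among them by a minimum distance rule of the kind treated by Devroye and Lugosi (2001). The distances are computed from univariate M-estimators of Huber (1964), which are controlled by the argument of Berrendero (2003).

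### 4.1 A specified nominal distribution

**Theorem 3.** *Let a norm, a distribution $F_0$ and a number $\epsilon>0$ satisfy* **A3**. *There are a translation equivariant functional $T:\mathcal F_\epsilon\to\mathbb R^d$ and equivariant estimators $\hat\theta_n$ with the following properties.*

*(a) $T(F_0(\cdot-\theta))=\theta$, and $\|T(F)-\theta\|\le168\,bc$ for all $F\in\mathcal F_\epsilon(\theta)$. If $\epsilon\le p/4$, this bound is at most an absolute constant times $\epsilon/p$.*

*(b) For every $0<\delta\le1/4$ and every $n\ge C\delta^{-4}\log^7(2d/\delta)$,*

$$\sup_{F\in\mathcal F_\epsilon}\mathrm P_F\{\sup_{m\ge n}\|\hat\theta_m-T(F)\|>\delta\}\le\delta.\tag{4}$$

The functional and the estimators depend on the norm and on $F_0$, $\epsilon$ and $p$, but not on $\delta$. In particular, $\delta$ may be much smaller than the bias.

By Proposition 1, the sample size in (b) must grow at least like $\log d$. The order $\epsilon/p$ in (a) cannot be improved either. To see this, let $F_0$ be uniform on a segment of length $2/p$ centered at the origin. A shift of length $2\epsilon/p$ along the segment moves $F_0$ by $\epsilon$ in total variation. The neighborhoods of the two distributions then intersect, so every functional has bias at least $\epsilon/p$ on one of them.

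### 4.2 An unspecified symmetric nominal distribution

**Theorem 4.** *Fix a norm and numbers $\epsilon,p$ as in* **A3**. *There is a single sequence of equivariant estimators $\hat\theta_n$ such that, for every $0<\delta\le1/4$ and every $n\ge\Psi(d,\delta)^C$,*

$$\mathrm P_F\{\sup_{m\ge n}\|\hat\theta_m-\theta\|>4b+\delta\}\le\delta$$

*for all $F_0$ satisfying* **A2** *and* **A3**, *all $\theta$ and all $F\in\mathcal F_\epsilon(\theta)$.*

If $\epsilon\le p/4$, the bias term $4b$ is at most $24\epsilon/p$. If $\epsilon=0$ it vanishes, and the theorem gives uniform strong consistency over all the symmetric distributions that put mass at least $p$ within distance one of their center.

## 5 Further remarks

Let $\beta(\epsilon)\doteq\sup_{F\in\mathcal F_\epsilon(0)}\|T(F)\|$ be the maximum bias of the functional in Theorem 3. By (4), with probability at least $1-\delta$, all the errors $\|\hat\theta_m-\theta\|$ with $m\ge n$ are at most $\beta(\epsilon)+\delta$. For this functional, Berrendero's finite sample reading of the maximum bias thus applies in every norm once $n$ exceeds a power of $\log d$.

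The results concern location only, and we have no efficient way to compute the estimators. Three quantitative questions remain open. The best exponent of $\log d$ in Theorem 1 lies between $1/2$ and $3/2$. Under contamination, Theorem 3 gives the rate $n^{-1/4}$ up to logarithms, and we do not know whether $n^{-1/2}$ is possible with a factor polylogarithmic in $d$. Finally, we do not know whether $\Psi$ in Theorems 2 and 4 can be replaced by a polynomial in $\log d$ and $1/\delta$.

## Appendix: proofs

By the theorem of John (1948), there is a Euclidean norm $|\cdot|$ on $\mathbb R^d$ with $\|x\|\le|x|\le\sqrt d\,\|x\|$. For a random vector $W$ we write

$$\|W\|_2\doteq(\mathrm E\|W\|^2)^{1/2},\qquad|W|_2\doteq(\mathrm E|W|^2)^{1/2}.$$

Conditional expectations are contractions for $\|\cdot\|_2$ and orthogonal projections for $|\cdot|_2$.

We also use the inequality of McDiarmid (1989). If a function $f$ of $n$ independent variables changes by at most $\gamma$ when one of them is altered, then $\mathrm P\{f-\mathrm Ef\ge x\}\le\exp(-2x^2/(n\gamma^2))$ for $x>0$.

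**Proof of Theorem 1:** Fix an integer $k\ge1$. Let $\zeta$ and $\xi^a_i$ ($1\le a\le k$, $i\ge1$) be independent with distribution $F_0$. We call $(\xi_i^a)_{i\ge1}$ batch $a$. Define

$$S\doteq\sum_{a=1}^k\xi_1^a,\qquad\mathcal D^a_t\doteq\sigma(\xi_i^a-\xi_1^a:i\le t),\qquad\mathcal A_N\doteq\sigma(\xi_i^a:a\le k,\ i\le N).$$

A *decomposition of length $N$* is an identity $S=G+R+h$ between square integrable, $\mathcal A_N$-measurable vectors in which $h$ is measurable with respect to $\bigvee_a\mathcal D_N^a$.

*Claim.* From a decomposition of length $N$ one can obtain a decomposition $S=G'+R'+h'$ of length $N+16k$ with

$$\|G'\|_2\le\|G\|_2+\sigma,\qquad|R'|_2\le|R|_2/2.\tag{5}$$

We prove the claim in two steps and then iterate it. We may assume that $|R|_2>0$.

*Step 1: choice of the batch sizes.* Let $Q_t^a$ be the conditional expectation given $\mathcal D^a_t$ and all the entries of the other batches. These projections increase with $t$. Since the batches are independent, $Q^a_t$ acts only on the $a$th factor of the product space.

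Put $R_0\doteq R$ and define $t_a$ and $R_a$ successively for $a=1,\dots,k$ as follows. The function

$$u_a(t)\doteq\frac{|R_{a-1}-Q_t^aR_{a-1}|_2^2}{|R|_2^2}+\frac1k$$

is nonincreasing and at least $1/k$. There is an integer $t_a\in[N,N+16k)$ with

$$u_a(t_a)-u_a(t_a+1)\le u_a(t_a)^2/16.\tag{6}$$

Otherwise $1/u_a$ would grow by more than $1/16$ at each of $16k$ steps and would exceed $k$. Set

$$R_a\doteq Q^a_{t_a}R_{a-1},\qquad\Delta_a\doteq R_{a-1}-R_a.$$

Pythagoras' theorem gives $|\Delta_a|_2^2=|R_{a-1}|_2^2-|R_a|_2^2$. Hence $\sum_a|\Delta_a|_2^2\le|R|_2^2$, and so $\sum_au_a(t_a)\le2$. It also gives

$$|Q^a_{t_a+1}\Delta_a|_2^2=|(Q^a_{t_a+1}-Q^a_{t_a})R_{a-1}|_2^2=[u_a(t_a)-u_a(t_a+1)]\,|R|_2^2.$$

From (6) we conclude that

$$\sum_{a=1}^k|Q^a_{t_a+1}\Delta_a|_2\le\frac{|R|_2}4\sum_{a=1}^ku_a(t_a)\le\frac{|R|_2}2.\tag{7}$$

Notice that $R=R_k+\sum_a\Delta_a$ and that $R_k=\mathrm E[R\mid\mathcal D]$, where $\mathcal D\doteq\bigvee_a\mathcal D^a_{t_a}$.

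*Step 2: conditioning on $S-\zeta$.* Let $\mathcal G$ be generated by $\mathcal D$ and $S-\zeta$. For each $a$, $\mathcal G$ is contained in the $\sigma$-field $\mathcal K_a$ generated by $\mathcal D^a_{t_a}$, by $\zeta-\xi_1^a$ and by all the entries of the other batches.

The vector $\Delta_a$ does not involve $\zeta$, and it depends on batch $a$ only through the first $t_a$ entries. Exchanging $\zeta$ with $\xi^a_{t_a+1}$ therefore shows that

$$|\mathrm E[\Delta_a\mid\mathcal G]|_2\le|\mathrm E[\Delta_a\mid\mathcal K_a]|_2=|Q^a_{t_a+1}\Delta_a|_2.$$

By (7), $|\mathrm E[R-R_k\mid\mathcal G]|_2\le|R|_2/2$.

The vectors $S-\zeta$, $R_k$ and $h$ are $\mathcal G$-measurable, so

$$S-\zeta=\mathrm E[G-\zeta\mid\mathcal G]+\mathrm E[R-R_k\mid\mathcal G]+R_k+h.$$

Now take conditional expectations given $\mathcal A_{N+16k}$. The left side becomes $S-\mathrm E\zeta$, and $R_k+h$ is unchanged. Let $G'$ and $R'$ be the images of the first two terms on the right, and let $h'\doteq R_k+h+\mathrm E\zeta$. This is a decomposition of length $N+16k$ that satisfies (5).

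*Step 3: iteration.* Start with length $k$ and

$$G=0,\qquad R=\frac1k\sum_{a\le k}\sum_{i\le k}(\xi^a_i-\mathrm E\zeta),\qquad h=S-R.$$

Here $h$ is a function of the differences within batches, and $|R|_2\le|\zeta|_2\le\sqrt d\,\sigma$. Apply the claim $r\doteq\lceil\frac12\log_2d\rceil$ times. We obtain a decomposition of length $k(16r+1)$ with $\|G+R\|_2\le(r+1)\sigma$.

Let $\mathcal E_n\doteq\sigma(\xi_i-\xi_1:i\le n)$. If $n\ge16r+1$, take $k=\lfloor\sqrt{n/(16r+1)}\rfloor$ and identify the $k^2(16r+1)$ errors in the decomposition with some of $\xi_1,\dots,\xi_n$. Then $S/k-\xi_1$ and $h$ are $\mathcal E_n$-measurable. So $W\doteq(G+R)/k$ differs from $\xi_1$ by an $\mathcal E_n$-measurable vector, and

$$\|W\|_2\le\frac{(r+1)\sigma}k\le\frac{8(r+1)^{3/2}\sigma}{\sqrt n}.$$

If $n<16r+1$, the last bound holds with $W=\xi_1$.

For every $m\ge n$,

$$\hat\theta_m^P-\theta=\xi_1-\mathrm E[\xi_1\mid\mathcal E_m]=W-\mathrm E[W\mid\mathcal E_m].$$

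By Doob's $L^2$ maximal inequality, the left side of (2) is at most $3\|W\|_2$. Since $r+1\le\log_22d$, the theorem follows. □

**Proof of Proposition 1:** Draw $\theta$ uniformly from $\{-1,1\}^d$. With probability $1-(1-2^{-n})^d\ge1-e^{-1}$, some coordinate is zero in all $n$ observations. Given the data, the first such coordinate of $\theta$ is uniform on $\{-1,1\}$. Any estimator therefore misses it by at least 1 with conditional probability at least $1/2$. Finally, $(1-e^{-1})/2>0.3$. □

**Proof of Theorem 2:** We first solve a two-sample problem in which pure errors $Z_j$ are observed as well. Let $\mathcal P$ be the set of absolutely continuous distributions on $2B$.

*Step 1: a Bayes bound.* Draw a distribution from a finitely supported prior on $\mathcal P$. Given it, draw $\xi_1,\xi_2,\dots$ and $Z_1,Z_2,\dots$ independently from it. All these variables are jointly exchangeable. Let $\mathcal D_{N,M}$ be generated by $\xi_i-\xi_1$ ($i\le N$) and $Z_1,\dots,Z_M$.

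Say that $(N,M,\alpha,\beta)$ is *attainable* if $\xi_1=G+R+h$, where all three terms are functions of $\xi_1,\dots,\xi_N,Z_1,\dots,Z_M$, the term $h$ is $\mathcal D_{N,M}$-measurable, $\|G\|_2\le\alpha$ and $|R|_2\le\beta$. We claim that in that case, for all integers $k,q\ge1$ and $N'\doteq k(N+q)$,

$$\big(N',\ M+qN',\ \alpha+2/k,\ \beta/\sqrt q\big)\ \text{ is attainable.}\tag{8}$$

The $\sigma$-fields $\mathcal H_j\doteq\mathcal D_{N+j,\,M+jN'}$ increase with $j$. Since martingale increments are orthogonal, there is $0\le j<q$ with

$$|\mathrm E[R\mid\mathcal H_{j+1}]-\mathrm E[R\mid\mathcal H_j]|_2\le\beta/\sqrt q.$$

Put $t\doteq N+j$ and $M'\doteq M+jN'$, and transfer $\mathrm E[R\mid\mathcal H_j]$ from $R$ to $h$. After this change the three terms are functions of $\xi_1,\dots,\xi_t,Z_1,\dots,Z_{M'}$, the term $h$ is $\mathcal H_j$-measurable, and

$$|\mathrm E[R\mid\mathcal H_{j+1}]|_2\le\beta/\sqrt q.\tag{9}$$

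Split $\xi_1,\dots,\xi_{kt}$ into $k$ batches $(\xi^a_i)_{i\le t}$. Evaluating the same three functions on batch $a$ and on $Z_1,\dots,Z_{M'}$ gives $\xi_1^a=G^a+R^a+h^a$. Let $S\doteq\sum_a\xi_1^a$ and $\zeta\doteq Z_{M'+1}$. Let $\mathcal G$ be generated by $Z_1,\dots,Z_{M'}$, the differences within batches, and $S-\zeta$.

Fix $a$. Relabel batch $a$ as $\xi_1,\dots,\xi_t$, the variable $\zeta$ as $\xi_{t+1}$, and the $(k-1)t\le N'$ entries of the other batches as $Z_{M'+1},Z_{M'+2},\dots$. This preserves the joint distribution. It turns $R^a$ into $R$ and $\mathcal G$ into a sub-$\sigma$-field of $\mathcal H_{j+1}$. By (9), $|\mathrm E[R^a\mid\mathcal G]|_2\le\beta/\sqrt q$.

Since $S-\zeta$ and the $h^a$ are $\mathcal G$-measurable,

$$\xi_1=\frac1k\mathrm E\Big[\sum_aG^a-\zeta\,\Big|\,\mathcal G\Big]+\frac1k\sum_a\mathrm E[R^a\mid\mathcal G]+\Big[\xi_1-\frac Sk+\frac1k\Big(\zeta+\sum_ah^a\Big)\Big].$$

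The last term is measurable with respect to $\mathcal D_{N',M+qN'}$, and $\|\zeta\|\le2$. This proves (8).

Start from $(1,0,0,2\sqrt d)$ and apply (8) $r\ge1$ times with

$$k=\lceil8r/\delta\rceil,\qquad q=\lceil(64d/\delta^2)^{1/r}\rceil.$$

By induction, the resulting sizes satisfy $N\le q(2k)^r$ and $M\le2q^2(2k)^r$, and they do not depend on the prior. We have

$$\|\xi_1-h\|_2\le\frac{2r}k+2\sqrt{d/q^r}\le\frac\delta2.$$

Replacing $h$ by $\mathrm E[\xi_1\mid\mathcal D_{N,M}]$ at most doubles this bound. So for each prior there is a $\mathcal D_{N,M}$-measurable $h$, with values in $2B$, such that $\mathrm E\|\xi_1-h\|\le\delta$.

*Step 2: removal of the prior.* Under each $P\in\mathcal P$, the vector that generates $\mathcal D_{N,M}$ has a Lebesgue density on a fixed bounded set $\Omega$. The functions from $\Omega$ to $2B$ form a weakly compact convex subset of $L^2(\Omega;\mathbb R^d)$. On this set, $h\mapsto\mathrm E_P\|\xi_1-h\|$ is convex and, by dominated convergence, norm continuous. It is therefore weakly lower semicontinuous.

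The minimax theorem of Fan (1953) permits the exchange of minimum and supremum for a function that is convex and lower semicontinuous on a compact convex set in one argument, and concave in the other. Applied to the Bayes risk, it gives one Borel function $h$ with $\mathrm E_P\|\xi_1-h\|\le\delta$ for all $P\in\mathcal P$.

*Step 3: return to one sample.* Let $F_0$ be symmetric on $B$, and group $m=2(N+M)$ observations into pairs $(X,X')$. From $N$ of the pairs form $Y_i=(X+X')/2+U$, and from the others form $Z_j=(X-X')/2+U$. Each $U$ is a new independent vector, uniform on $B$. By **A2**, the $Y_i-\theta$ and the $Z_j$ are independent with a common distribution in $\mathcal P$. Hence

$$Y_1-h(Y_2-Y_1,\dots,Y_N-Y_1,Z_1,\dots,Z_M)$$

has expected error at most $\delta$. Let $g$ be its average over the vectors $U$. Then $g$ is equivariant, and Jensen's inequality gives the same bound for it.

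It remains to choose $r$. Put $w\doteq\log(\ell/\delta)$, so that $\ell>2$ and $2<w\le2\ell$. Take $r=\lceil\sqrt{\ell/w}\rceil\le\ell$. Since $m\le6q^2(2k)^r$, we get $\log m=O(\ell/r+rw)=O(\sqrt{\ell w})$, with absolute constants. □

**Proof of Lemma 1:** Choose a finite set $\mathcal Y$ of linear functionals such that $[x]\doteq\max_{y\in\mathcal Y}|y(x)|$ satisfies $[x]\le\|x\|'\le2[x]$. We use $2n$ observations. All ties are broken by a fixed ordering of the indices.

Let $\mathcal L$ be the list of the values of $g$ on all subsamples of size $m$ of the first $n$ observations. For each pair $t,t'\in\mathcal L$ select $y\in\mathcal Y$ with $|y(t-t')|=[t-t']$. The selected functionals form a set $\mathcal Y'$ with at most $n^{2m}$ elements.

Let $\psi(x)\doteq\max\{-1,\min\{x/c,1\}\}$ and $\lambda_y\doteq(1-\epsilon)\int\psi(y(x))\,dF_0(x)$. For $y\in\mathcal Y$ define

$$\hat\mu_y\doteq\inf\Big\{u:\ \frac1n\sum_{i=n+1}^{2n}\psi(y(X_i)-u)<\lambda_y\Big\}.$$

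Let $W$ minimize $\max_{y\in\mathcal Y'}|y(t)-\hat\mu_y|$ over $t\in\mathcal L$. Under **A2** every $\lambda_y$ is zero, which gives the last assertion of the lemma. Since $W$ is equivariant, we may assume that $\theta=0$.

Put $u\doteq b+\tau\le c-1$ and $\gamma\doteq(1-\epsilon)p'/c$. The function $\psi$ is nondecreasing, and $\psi(x\pm u)=\psi(x)\pm u/c$ when $|x|\le1$. Hence, by (3),

$$\mathrm E_F\psi(y(X)-u)\le\lambda_y-\gamma u+\epsilon=\lambda_y-\gamma\tau,$$

and likewise $\mathrm E_F\psi(y(X)+u)\ge\lambda_y+\gamma\tau$. Monotonicity and McDiarmid's inequality give

$$\mathrm P_F\{|\hat\mu_y|>b+\tau\}\le2\exp(-n\gamma^2\tau^2/2).$$

The set $\mathcal Y'$ is independent of the last $n$ observations, so we may take a union bound over it.

Each of the first $n$ observations is uncontaminated and lies in $B$ with probability at least $\rho\doteq(1-\epsilon)p$. By Chernoff's bound, there are at least $\rho n/2$ such observations except with probability $e^{-\rho n/8}$. Given their indices, they are independent with distribution $\nu$. On each of $\lfloor\rho n/(2m)\rfloor$ disjoint blocks of them, $\|g\|'\le\tau$ with probability at least $1/2$.

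Thus, except with probability at most

$$2n^{2m}e^{-n\gamma^2\tau^2/2}+e^{-\rho n/8}+2^{-\lfloor\rho n/(2m)\rfloor},\tag{10}$$

there is $t^*\in\mathcal L$ with $[t^*]\le\tau$, and $|\hat\mu_y|\le b+\tau$ for all $y\in\mathcal Y'$. On this event the criterion is at most $b+2\tau$ at $t^*$, and hence also at $W$. The functional selected for the pair $W,t^*$ gives $[W-t^*]\le2b+4\tau$. Therefore $\|W\|'\le2[W]\le4b+10\tau$.

Finally, (10) is at most $\eta$ for $n=\lceil Cm\tau^{-2}\log(m/(\tau\eta))\rceil$ with $C$ large enough. □

**Proof of Theorem 3:** The idea is to confine the effect of the contamination to an ellipsoid, inside which averaging is effective.

*Step 1: estimation up to an ellipsoid.* Let $K$ be the centered, possibly degenerate, ellipsoid with support function $y\mapsto(\int y^2\,d\nu)^{1/2}$. Since $\nu(B)=1$, we have $K\subset B$.

For $l\ge0$, let $\|\cdot\|'$ be the norm with unit ball $cK+2^{-l}B$. If $|y(\cdot)|\le\|\cdot\|'$, then $\int y^2d\nu\le c^{-2}$. By Markov's inequality, $F_0\{|y|\le1\}\ge p'$.

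Put $\tau\doteq\min\{1,b,c-1-b\}$. Let $g$ be Pitman's estimator for $\nu$, with sample size $\lceil48^2\tau^{-2}4^l(\log_22d)^3\rceil$. By Theorem 1, with probability at least $1/2$ we have $\|g\|\le2^{-l}\tau$, and hence $\|g\|'\le\tau$.

Apply Lemma 1 with $\eta_l\doteq2^{-10(l+1)}$, and put $a\doteq14bc$. We obtain an equivariant estimator $W_l$, based on $n_l\le C4^l(l+\log2d)^4$ observations, such that for all $F\in\mathcal F_\epsilon(\theta)$,

$$W_l-\theta\in a(K+2^{-l}B)\tag{11}$$

with probability at least $1-\eta_l$.

*Step 2: the functional.* Compute $W_0,W_1,\dots$ from consecutive disjoint segments of an infinite sample. Put $G_0\doteq W_0$. For $l\ge1$ put

$$G_l\doteq W_l+\pi_l(G_{l-1}-W_l),$$

where $\pi_l(x)$ is a Borel choice of a point of $2laK$ nearest to $x$ in the norm $\|\cdot\|$. Each $G_l$ is equivariant.

If (11) holds at level $l$, then

$$G_l-\theta\in(2l+1)aK+2^{-l}aB.$$

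If it holds at levels $l-1$ and $l$, it follows that $G_{l-1}-W_l\in2laK+3\cdot2^{-l}aB$. In that case $\|G_l-G_{l-1}\|\le3\cdot2^{-l}a$.

Let $\Lambda$ be the least $l$ such that (11) holds at all levels from $l$ on. It is almost surely finite, and $\mathrm P_F\{\Lambda=j+1\}\le\eta_j$. So $G_l$ converges almost surely to a limit $G_\infty$, and for $l\ge\Lambda$,

$$\|G_\infty-G_l\|\le3\cdot2^{-l}a,\qquad G_\infty-\theta\in(2l+1)aK+4\cdot2^{-l}aB.\tag{12}$$

In particular, $\|G_\infty-\theta\|\le(2\Lambda+5)a$. Define

$$T(F)\doteq\mathrm E_FG_\infty.$$

This definition does not involve $\theta$, and $T$ is equivariant. Since $\mathrm E\Lambda\le1/2$, we have $\|T(F)-\theta\|\le6a$.

*Step 3: the estimators.* Let $\bar G_l$ be the average of $N_l\doteq4^l(l+1)^3$ copies of $G_l$ computed from disjoint blocks. It uses

$$M_l\doteq N_l\sum_{j\le l}n_j\le C\,16^l(l+\log2d)^7$$

observations. For the analysis, extend each block independently to an infinite sample. This gives $N_l$ independent copies of $(G_l,G_\infty,\Lambda)$, and a bar denotes the average over them.

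Write $G_\infty-\theta=U+V$, where $U$ is a Borel choice of a point of $(2l+1)aK$ nearest to $G_\infty-\theta$. By (12), $\|V\|\le4\cdot2^{-l}a$ when $\Lambda\le l$. In all cases $\|V\|\le(2\Lambda+5)a$. Hence

$$\mathrm E\|V\|\le4\cdot2^{-l}a+a\sum_{j\ge l}(2j+7)\eta_j\le5\cdot2^{-l}a.$$

With probability at least $1-2N_l\eta_l$, every copy has $\Lambda\le l$. On this event,

$$\|\bar G_l-T(F)\|\le\|\bar U-\mathrm EU\|+12\cdot2^{-l}a.$$

Let $|\cdot|_K$ be the Euclidean norm on the span of $K$ whose unit ball is $K$. It dominates $\|\cdot\|$. The variable $|\bar U-\mathrm EU|_K$ has mean at most $(2l+1)a/\sqrt{N_l}$, and altering one copy changes it by at most $2(2l+1)a/N_l$. By McDiarmid's inequality, except with probability $e^{-2(l+1)}$,

$$|\bar U-\mathrm EU|_K\le\big(1+2\sqrt{l+1}\big)\frac{(2l+1)a}{\sqrt{N_l}}\le6\cdot2^{-l}a.$$

Therefore

$$\sup_{F\in\mathcal F_\epsilon}\mathrm P_F\{\|\bar G_l-T(F)\|>18\cdot2^{-l}a\}\le2N_l\eta_l+e^{-2(l+1)}\le2^{-l-1}.\tag{13}$$

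Put $\hat\theta_n\doteq\bar G_l$ for $M_l\le n<M_{l+1}$, and $\hat\theta_n\doteq X_1$ for $n<M_0$. Given $\delta$, let $l$ be the least integer with $\max\{18a,1\}2^{-l}\le\delta$. Summing (13) over the levels from $l$ on gives (4) for all $n\ge M_l$, and $M_l\le C\delta^{-4}\log^7(2d/\delta)$.

Finally, subtract the constant $T(F_0)$ from both $T$ and $\hat\theta_n$. This leaves (4) unchanged and gives (a), since $12a=168bc$. □

**Proof of Theorem 4:** Let $l_0\ge1$ be the least integer with $2^{-l_0}\le c-1-b$. For $l\ge l_0$, let $g$ be the estimator of Theorem 2 with accuracy $2^{-l-1}$. The distribution $\nu$ is symmetric and supported on $B$, so $\|g\|\le2^{-l}$ with probability at least $1/2$ under $\nu$.

Apply Lemma 1 with $\|\cdot\|'=\|\cdot\|$ and $\tau=\eta=2^{-l}$. We obtain an estimator $W_l$, which does not depend on $F_0$, with

$$\mathrm P_F\{\|W_l-\theta\|>4b+10\cdot2^{-l}\}\le2^{-l}.$$

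Since $\Psi(d,\delta)\ge1/\delta\ge4$, it uses at most $M_l\doteq\Psi(d,2^{-l-1})^C$ observations. Put $\hat\theta_n\doteq W_l$ for $M_l\le n<M_{l+1}$, and $\hat\theta_n\doteq X_1$ for $n<M_{l_0}$.

Given $\delta$, take the least $l\ge l_0$ with $10\cdot2^{-l}\le\delta$. Summing over the levels from $l$ on proves the stated inequality for $n\ge M_l$. Dividing $\delta$ by a constant multiplies $\log\Psi(d,\delta)$ by a bounded factor, so $M_l\le\Psi(d,\delta)^C$ after enlarging $C$. □
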